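\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tw}{\tilde w}
\title{Three Exponents for Stochastic Variance Reduced Gradient Methods with Second Order Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tankaria and Yamashita formulated a version of the stochastic variance reduced gradient (SVRG) method in which any unbiased Hessian approximation may serve as a control variate. We ask which approximations keep the complexity of SVRG, and we classify all fixed rules $H\mapsto\Phi(H)$. On sums of $n$ quadratics with condition number $\kappa$, the optimally tuned worst-case cost in mean square is $\Theta(n+n^{\theta}\kappa)$, where $\theta$ takes exactly three values. It is $0$ if $\Phi(H)=MH$ or $\Phi(H)=HN$, it is $1/3$ for the other rules of the form $MH+HN$, and it is $1/2$ for all remaining rules. In particular, every rule that preserves positive semidefiniteness has the worst exponent, unless it is a multiple of the exact Hessian. For the diagonal rule we show that the loss also occurs on typical runs. Beyond quadratics, we show that even the exact Hessian suffers it in mean square.
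\end{abstract}

\section{Introduction}
Many learning tasks lead to the finite-sum problem
\begin{equation}\label{prob}
\min_{w\in\R^d}F(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad \mu I\preceq\nabla^2f_i(w)\preceq LI,
\end{equation}
with twice continuously differentiable $f_i$. We write $w_*$ for the minimizer and $\kappa=L/\mu$, and we assume $n,d\ge2$ and $\kappa\ge16$. SVRG \cite{JZ} corrects each sampled gradient with gradients taken at a snapshot $\tw$. It reduces the error by a constant factor with $O(n+\kappa)$ gradient evaluations.

Gower, Le Roux and Bach \cite{GLB} added a Hessian term to the correction. They used the exact Hessian (SVRG-2), its diagonal (SVRG-2D), and low-rank matrices. For generalized linear models they proved an improved local rate, assuming that the approximation has a small relative error. Tankaria and Yamashita \cite{TY} used the Barzilai-Borwein scalar \cite{BB} instead (SVRG-2BB). They placed SVRG, SVRG-2, SVRG-2D and SVRG-2BB in one framework, which asks that the matrices be unbiased and close to the Hessians. They proved linear convergence in this framework, but their bounds for SVRG-2D and SVRG-2BB are worse than that of SVRG by a power of $\kappa$.

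The best general bound we know follows from Allen-Zhu's analysis of sums of nonconvex functions \cite[Lemma 3.3]{AZ}. With epochs of geometric length, it gives $O(n+\sqrt n\,\kappa)$ for any unbiased matrices of norm $O(L)$. We know of no lower bound that separates any of these methods from plain SVRG.

This leaves a basic question about the framework of \cite{TY}: \emph{which Hessian approximations can be inserted without losing the complexity of SVRG, and how much do the others lose?} Table~\ref{tab} shows the answer for quadratics. It depends on the algebraic form of the rule, while accuracy affects only the constants.

\begin{table}[h]
\centering
\caption{Worst-case cost on quadratics. Here $s\neq0$ is fixed and $y=Hs$.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Rule $\Phi(H)$ & Examples & Cost\\ \hline\hline
$MH$ or $HN$ & $0$, \ $H$, \ $ys^T/\|s\|^2$, \ $sy^T/\|s\|^2$ & $\Theta(n+\kappa)$\\ \hline
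any other $MH+HN$ & $(ys^T+sy^T)/(2\|s\|^2)$ & $\Theta(n+n^{1/3}\kappa)$\\ \hline
all remaining rules & $\operatorname{diag}(H)$, \ $(s^Ty/\|s\|^2)I$, \ $(\operatorname{tr}H/d)I$ & $\Theta(n+n^{1/2}\kappa)$\\ \hline
\end{tabular}
\end{table}

The contributions are the following.
\begin{itemize}
\item We prove the classification in Table~\ref{tab} (Theorem~\ref{main}). The upper and lower bounds match up to constants that depend only on the rule. The lower bounds hold for every step size and epoch length.
\item We show that the only symmetric rules with cost $O(n+\kappa)$ are multiples of the exact Hessian. Two nonsymmetric matrices built from the secant data of SVRG-2BB do attain this cost on quadratics.
\item We show that $n+\sqrt n\,\kappa$ is, up to a factor $\sqrt{\ln\kappa}$, the true mean-square cost of SVRG-2, SVRG-2D and SVRG-2BB on the class \eqref{prob}. For SVRG-2D the lower bound also holds in probability (Theorem~\ref{three}).
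\end{itemize}

Section 2 recalls the framework. Section 3 defines the exponent of a rule and characterizes it algebraically. Section 4 proves the classification, Section 5 treats the three existing methods, and Section 6 concludes.

\section{The existing methods and their common framework}
We use Algorithm 1 of \cite{TY} with its option 1, which passes the last iterate to the next epoch.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm 1.} Fix a step size $\eta>0$, an epoch length $m\ge1$ and a point $\tw_0$. In epoch $k=1,2,\dots$, put $w_0=\tw_{k-1}$, choose matrices $A_1,\dots,A_n$ with mean $A$, and compute
\[
w_t=w_{t-1}-\eta\big[\nabla f_{i_t}(w_{t-1})-\nabla f_{i_t}(w_0)+\nabla F(w_0)+(A-A_{i_t})(w_{t-1}-w_0)\big]
\]
for $t=1,\dots,m$, with independent uniform indices $i_t$. Set $\tw_k=w_m$.
\end{minipage}}
\medskip

The bracket has conditional mean $\nabla F(w_{t-1})$. We charge $n+m$ for an epoch, so the work with the matrices is free. SVRG, SVRG-2 and SVRG-2D take $A_i=0$, $\nabla^2f_i(w_0)$ and $\operatorname{diag}(\nabla^2f_i(w_0))$, respectively. SVRG-2BB takes
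\[
A_i=\frac{s^Ty_i}{\|s\|^2}I,\qquad s=\tw_{k-1}-\tw_{k-2},\quad y_i=\nabla f_i(\tw_{k-1})-\nabla f_i(\tw_{k-2}),
\]
and needs a second starting point $\tw_{-1}$. If $s=0$ we put $A_i=0$. In all four cases $\|A_i\|\le L$.

Suppose that the $f_i$ are quadratic, with Hessians $H_i$ of mean $H$. Put
\[
\Delta_i=H_i-H,\quad B_i=A_i-A-\Delta_i,\quad G=I-\eta H,\quad x_t=w_t-w_*,\quad z_t=w_t-w_0 .
\]
Then $x_t=Gx_{t-1}+\eta B_{i_t}z_{t-1}$, and the $B_i$ have mean zero. Given the start of the epoch, $\hat x_t=x_t-G^tx_0$ therefore has mean zero, and
\begin{equation}\label{rec}
\hat x_t=G\hat x_{t-1}+\eta B_{i_t}z_{t-1},\qquad z_t=\hat x_t+\bar z_t,\qquad \bar z_t=(G^t-I)x_0 .
\end{equation}
For $Q\succeq0$ we write $\|x\|_Q^2=x^TQx$.

\section{Hessian rules and their exponents}
\subsection{Unbiased rules and their cost}
Suppose that one continuous map $\Phi$ gives both $A_i=\Phi(\nabla^2f_i(w_0))$ and $A=\Phi(\nabla^2F(w_0))$, and that $A$ is the mean of the $A_i$ for every problem \eqref{prob}. Taking the Hessians $X,Y,Z,\dots,Z$ with $Z=(X+Y)/2$ gives $2\Phi(Z)=\Phi(X)+\Phi(Y)$. Hence $\Phi$ is affine, and its constant term cancels in $A-A_i$. We therefore define a \emph{rule} to be a linear map $\Phi$ from the symmetric $d\times d$ matrices to $\R^{d\times d}$.

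For a rule, a quadratic problem and a pair $(\eta,m)$, let
\[
E_K=\sup_{\tw_0\ne w_*}\frac{\E\|\tw_K-w_*\|^2}{\|\tw_0-w_*\|^2},\qquad \rho=\lim_{K\to\infty}E_K^{1/K},\qquad W=\frac{n+m}{1-\rho},
\]
with $W=\infty$ if $\rho\ge1$. The sequence $E_K$ is submultiplicative, so the limit exists and $E_K\ge\rho^K$ for every $K$. Within a factor of two, $W$ equals $(n+m)\max\{1,1/\ln(1/\rho)\}$. This is the cost of reducing the mean-square error by a factor $e$, with at least one epoch charged. The \emph{worst-case cost} of the rule is
\[
W^*(\Phi)=\inf_{\eta,m}\ \sup W,
\]
where the supremum is over all quadratic problems \eqref{prob} with the given $n,\mu,L$.

\subsection{The exponent of a rule}
\noindent\fbox{\begin{minipage}{0.97\textwidth}
A rule is \emph{two-sided} if there are matrices $M,N$ with $\Phi(H)=MH+HN$ for all $H$. It is \emph{one-sided} if this holds with $M=0$ or $N=0$. Its \emph{exponent} $\theta(\Phi)$ is $0$ if it is one-sided, $1/3$ if it is two-sided but not one-sided, and $1/2$ otherwise.
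\end{minipage}}
\medskip

The first lemma recognizes two-sided rules. For maps with symmetric values it is the known description of Lyapunov-like transformations of the semidefinite cone; see Damm \cite{Da}. We need nonsymmetric values, so we include a proof.

\begin{lemma}\label{alg}
A rule is two-sided if and only if $v^T\Phi(uu^T)v'=0$ whenever $v,v'\perp u$.
\end{lemma}
\begin{proof}
Necessity is clear. Assume the condition. Then $\Phi(e_ie_i^T)$ vanishes outside row $i$ and column $i$. By choosing the columns of $M$ and the rows of $N$, we can subtract a two-sided rule so that $\Phi(e_ie_i^T)=0$ for all $i$.

Let $i\ne j$ and $C=\Phi(e_ie_j^T+e_je_i^T)$. For each $t\ne0$ we have $v^TCv'=0$ for all $v,v'\perp e_i+te_j$. Taking $v$ or $v'$ equal to $e_k$ with $k\notin\{i,j\}$, and varying $t$, shows that row $k$ and column $k$ of $C$ vanish. Taking $v=v'=te_i-e_j$ shows that $C_{ii}=C_{jj}=C_{ij}+C_{ji}=0$. Thus $\Phi(H)_{ij}=c_{ij}H_{ij}$ for a skew-symmetric matrix $(c_{ij})$.

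For distinct $1,i,j$, the choice $u=e_1+e_i+e_j$, $v=e_i-e_1$, $v'=e_j-e_1$ gives $c_{ij}=c_{i1}-c_{j1}$. When two of the indices coincide, this identity follows from skew-symmetry. Hence $\Phi(H)=DH-HD$ with $D=\operatorname{diag}(c_{11},\dots,c_{d1})$.
\end{proof}

The next lemma supplies the geometry of the hard problems.

\begin{lemma}\label{wit}
Let $\theta(\Phi)>0$. There are a unit vector $u$ and an orthogonal projection $P$ with $Pu=0$ such that, for $B=\frac18(\Phi(uu^T)-uu^T)$, the matrix
\[
S=\begin{cases}PBP&\text{if }\theta=1/2,\\ PB(I-P)BP&\text{if }\theta=1/3\end{cases}
\]
has spectral radius $\beta>0$.
\end{lemma}
\begin{proof}
Let $\theta=1/2$. By Lemma~\ref{alg}, there is a unit vector $u$ with $C=(I-uu^T)\Phi(uu^T)(I-uu^T)\ne0$. If $v^TCv\ne0$ for some unit $v\perp u$, take $P=vv^T$. Otherwise $C$ is a nonzero skew-symmetric matrix, so it has a nonzero eigenvalue, and we take $P=I-uu^T$.

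Let $\theta=1/3$ and $\Phi(H)=MH+HN$. Neither $M$ nor $N$ is a multiple of $I$, since the rule is not one-sided. A real vector space is not a finite union of proper subspaces. Hence some unit vector $v$ is an eigenvector of neither $M^T$ nor $N$, and then some unit $u\perp v$ has $v^TMu\ne0$ and $u^TNv\ne0$. With $P=vv^T$ we get $S=\frac1{64}(v^TMu)(u^TNv)P$.
\end{proof}

\begin{lemma}\label{sym}
Suppose that $\Phi$ has symmetric values and is not of the form $H\mapsto cH$. Then $\theta(\Phi)\ge1/3$. If $\Phi$ also preserves positive semidefiniteness, then $\theta(\Phi)=1/2$.
\end{lemma}
\begin{proof}
A symmetric matrix of the form $Muu^T$ or $uu^TN$ is a multiple of $uu^T$. So is a positive semidefinite matrix whose quadratic form vanishes on $u^\perp$. If either claim failed, we would thus have $\Phi(uu^T)=c(u)uu^T$ for all $u\neq0$. For linearly independent $u,v$, apply $\Phi$ to
\[
(u+v)(u+v)^T+(u-v)(u-v)^T=2uu^T+2vv^T .
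\]
Comparing coefficients gives $2c(u)=c(u+v)+c(u-v)=2c(v)$. So $c$ is constant, a contradiction.
\end{proof}

Let $\Pi=ss^T/\|s\|^2$. The secant rules in the first row of Table~\ref{tab} are $H\Pi$ and $\Pi H$, and Lemma~\ref{sym} gives the other two rows. Two-sided rules form a linear space, which yields more examples. The Powell symmetric secant rule $\Pi H+H\Pi-\Pi H\Pi$ has exponent $1/2$. So does $(1-\delta)H+\delta\operatorname{diag}(H)$, however small $\delta>0$ is.

\section{Convergence analysis}
\subsection{Upper bounds}
Put $q=\eta\mu m/(1+\eta\mu m)$. The first theorem is a version of Allen-Zhu's bound \cite{AZ} for epochs of fixed length. Its proof compares the last iterate with earlier ones, as in \cite{SZ}. It holds for every problem \eqref{prob}.

\begin{theorem}\label{up1}
Suppose that $\|A_i\|\le aL$ in every epoch and that $\eta\le1/(6(1+a)L\sqrt m)$. Then
\[
\E\|\tw_K-w_*\|^2\le\tfrac32(1-q/6)^K\|\tw_0-w_*\|^2 .
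\]
\end{theorem}
\begin{proof}
Assume $F(w_*)=0$ and condition on the start of an epoch. Let
\[
V(w)=\min_y\{\|w-y\|^2+2\eta mF(y)\}.
\]
Strong convexity and the choice $y=w_*$ give $q\|w-w_*\|^2\le V(w)\le\|w-w_*\|^2$.

Put $w_t^+=w_{t-1}-\eta\nabla F(w_{t-1})$, $\sigma_t=\E\|w_t-w_t^+\|^2$ and $\sigma=\sum_{t=1}^m\sigma_t$. Bounding a variance by a second moment gives
\[
\sigma_t\le\eta^2(1+a)^2L^2\,\E\|w_{t-1}-w_0\|^2\le\frac{\E\|w_{t-1}-w_0\|^2}{36m}.
\]
Since $\eta L\le1$, the standard inequality for a gradient step gives, for any $y$ determined before $i_t$ is drawn,
\begin{equation}\label{step}
\E\|w_t-y\|^2\le\E\|w_{t-1}-y\|^2+2\eta\,\E[F(y)-F(w_t^+)]+\sigma_t .
\end{equation}

We sum \eqref{step} for three choices of $y$. First let $y$ attain $V(w_0)$. Then $\E\|w_t-y\|^2\le V(w_0)+\sigma$, so $\E\|w_t-w_0\|^2\le4V(w_0)+2\sigma$. Hence $36\sigma\le4V(w_0)+2\sigma$, and $\sigma\le V(w_0)/6$. Second, $y=w_*$ gives
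\[
\E\|w_m-w_*\|^2\le\|w_0-w_*\|^2-D+\sigma,\qquad D=2\eta\sum_{t=1}^m\E F(w_t^+).
\]
Third, $y=w_j^+$ and summation over $t>j$ give $\E\|w_m-w_j^+\|^2\le2\eta m\,\E F(w_j^+)+\sigma$. Thus $\E V(w_m)\le4\eta m\,\E F(w_j^+)+\sigma$, and averaging over $j$ gives $\E V(w_m)\le2D+\sigma$.

For $\Psi(w)=\|w-w_*\|^2+V(w)/2$ we conclude that
\[
\E\Psi(w_m)\le\|w_0-w_*\|^2+\tfrac32\sigma\le\Psi(w_0)-\tfrac14V(w_0)\le(1-q/6)\Psi(w_0).
\]
Iterating over the epochs proves the theorem.
\end{proof}

Two-sided rules allow longer steps. To see this we measure the error in a norm adapted to $\eta$ and $m$.

\begin{theorem}\label{up2}
Let the problem be quadratic. Suppose that $B_i=M\Delta_i+\Delta_iN$ with $\|M\|\le a$ and $\|N\|\le b$, where $M$ and $N$ may change between epochs. If
\[
\eta L\max\{1,16da^2,16db^2\}\le1\qquad\text{and}\qquad256\,d^2a^2b^2(\eta L)^3m\le1,
\]
then $\E\|\tw_K-w_*\|^2\le\kappa(1-2q/3)^K\|\tw_0-w_*\|^2$.
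\end{theorem}
\begin{proof}
Let $\tau=16da^2L\eta^2m$ and $Q=I+\tau H$. Condition on the start of an epoch, and put $Y=\max_{t\le m}\E\|z_t\|^2$ and $U=\max_{t\le m}\E\|z_t\|_H^2$. We have $\E\Delta_i^2\preceq\E H_i^2\preceq LH$. So if $\phi$ is a unit eigenvector of $H$ with eigenvalue $\lambda$, then
\[
\E(\phi^TB_iz)^2\le2a^2\E\|\Delta_iz\|^2+2b^2\|z\|^2\E\|\Delta_i\phi\|^2\le2L\big(a^2\|z\|_H^2+b^2\lambda\|z\|^2\big).
\]
By \eqref{rec}, $\phi^T\hat x_t$ is the sum of the martingale differences $\eta(1-\eta\lambda)^{t-j}\phi^TB_{i_j}z_{j-1}$, $j\le t$. Therefore
\[
\E(\phi^T\hat x_t)^2\le2\eta L\min\{\eta m,1/\lambda\}\,(a^2U+b^2\lambda Y).
\]
Summing over an eigenbasis gives
\[
\E\|\hat x_t\|^2\le Z_0:=2d\eta L(a^2\eta mU+b^2Y),\qquad\E\|\hat x_t\|_H^2\le Z_1:=2d\eta L(a^2U+b^2LY).
\]
Let $Z=Z_0+\tau Z_1$. The choice of $\tau$ and the hypotheses give
\[
Z=(2da^2L\eta^2m+2da^2\eta L\tau)U+(2db^2\eta L+2db^2\eta L^2\tau)Y\le\tfrac14(\tau U+Y).
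\]
Since $0\preceq G\preceq I$, both $\|\bar z_t\|$ and $\|\bar z_t\|_H$ are nondecreasing in $t$. Hence $Y+\tau U\le\|\bar z_m\|_Q^2+Z$, which gives $Z\le\frac13\|\bar z_m\|_Q^2$. Now $Q$ commutes with $G$, and $\gamma^2+\frac13(1-\gamma)^2\le\frac13+\frac23\gamma$ for $\gamma\in[0,1]$. It follows that
\[
\E\|x_m\|_Q^2\le\|G^mx_0\|_Q^2+\tfrac13\|(I-G^m)x_0\|_Q^2\le\big(\tfrac13+\tfrac23(1-\eta\mu)^m\big)\|x_0\|_Q^2 .
\]
Finally $(1-\eta\mu)^m\le1-q$, and $Q$ is the same in every epoch and has condition number at most $\kappa$.
\end{proof}

\begin{remark}
The matrices $A_i=y_is^T/\|s\|^2$ and $A_i=sy_i^T/\|s\|^2$ use the same data as SVRG-2BB and are applied in $O(d)$ operations. On quadratics they give $B_i=\Delta_i(\Pi-I)$ and $B_i=(\Pi-I)\Delta_i$. Theorem~\ref{up2} thus allows $\eta=1/(16dL)$ for every $m$, even when $s$ is updated after each epoch.
\end{remark}

\subsection{Lower bounds}
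By scaling we take $L=1$ from now on, so $\mu=1/\kappa$. Fix numbers $\epsilon_1,\dots,\epsilon_n$ with mean $0$, mean square $1$ and $|\epsilon_i|\le5/4$. For even $n$ use $\pm1$. For odd $n$ use $\pm\sqrt{n/(n-1)}$ and one zero.

Let $\theta>0$, and take $u,P,B,S,\beta$ from Lemma~\ref{wit}. For $\mu\le\lambda\le1/16$, define the problem $\mathcal P_\lambda$ by
\begin{equation}\label{inst}
f_i(w)=\tfrac12w^TH_iw,\qquad H_i=\lambda P+\tfrac12(I-P)+\tfrac18\epsilon_iuu^T .
\end{equation}
It satisfies \eqref{prob}, and
\[
B_i=\epsilon_iB,\qquad G=gP+h(I-P),\qquad g=1-\eta\lambda,\qquad h=1-\eta/2 .
\]
Since $\E\tw_K=G^{mK}\tw_0$, we have $\rho\ge\max\{g^{2m},h^{2m}\}$. Hence on $\mathcal P_\mu$,
\begin{equation}\label{mean}
W=\infty\ \text{ if }\eta\ge4,\qquad W\ge\max\Big\{n,\frac{(n+m)\kappa}{2\eta m}\Big\}\ \text{ if }\eta<4 .
\end{equation}
In the next two lemmas we assume $\eta<4$ and put
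\[
p=1/\theta\in\{2,3\},\qquad c_0=\min\{\beta^2/25,\,1/6400\},\qquad\omega=c_0\eta^p,\qquad\nu=\eta\lambda/\omega .
\]
Note that $\omega\le\eta/400\le1/100$. We write $x'$ for vectors in the range of $P$ and $x''$ for vectors in its kernel. Second moments in the inner loop are governed by the map
\[
\mathcal L(Q)=GQG+\eta^2B^TQB
\]
on symmetric matrices. Let $r$ be its spectral radius. We first show that the inner loop is unstable.

\begin{lemma}\label{inner}
If $\nu\le1$, then $r\ge1+\omega$.
\end{lemma}
\begin{proof}
Suppose that $r<r_0:=1+\omega$. Then $Q=\sum_{j\ge0}r_0^{-j-1}\mathcal L^j(I)$ converges, is positive definite, and satisfies
\[
R:=r_0Q-GQG=I+\eta^2B^TQB .
\]
Since $r_0-g^2\le3\omega$ and $r_0-h^2\le2\eta$, we get
\begin{equation}\label{Bb}
\eta^2\|Bx'\|_Q^2\le\|x'\|_R^2\le3\omega\|x'\|_Q^2,\qquad\eta^2\|Bx''\|_Q^2\le\|x''\|_R^2\le2\eta\|x''\|_Q^2 .
\end{equation}
Also $(x')^TRx''=(r_0-gh)(x')^TQx''$, and $r_0-gh\ge\min\{\eta/2,1\}\ge\eta/4$. The Cauchy-Schwarz inequality for $R$ gives
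\[
|(x')^TQx''|\le\frac4\eta\sqrt{6\omega\eta}\,\|x'\|_Q\|x''\|_Q\le\tfrac12\|x'\|_Q\|x''\|_Q .
\]
Hence $\|x'\|_Q^2+\|x''\|_Q^2\le2\|x'+x''\|_Q^2$. So each of $P$ and $I-P$ at most doubles a squared $Q$-norm. With \eqref{Bb} this gives
\[
\|PBx'\|_Q^2\le6\omega\eta^{-2}\|x'\|_Q^2,\qquad\|PB(I-P)Bx'\|_Q^2\le24\omega\eta^{-3}\|x'\|_Q^2 .
\]
The matrix $S$ preserves the range of $P$ and vanishes on its kernel. For both values of $p$ we obtain $\beta^2\le24c_0$, which contradicts the choice of $c_0$.
\end{proof}

The noise is reset at every snapshot, so an unstable inner loop does not by itself make the method diverge. The next lemma shows that the instability survives the resets.

\begin{lemma}\label{outer}
If $\nu\le1/8$ and $\omega m\ge10$, then $\rho\ge\nu^2e^{\omega m/4}/500$ on $\mathcal P_\lambda$.
\end{lemma}
\begin{proof}
A linear map that preserves a closed, pointed convex cone with nonempty interior has an eigenvector in that cone for its spectral radius \cite[Chapter 1]{BP}. So there is a nonzero $Q\succeq0$ with $\mathcal L(Q)=rQ$. Put $R=\eta^2B^TQB=rQ-GQG$. From \eqref{rec} and $\E\hat x_{t-1}=0$ we get $\E\|\hat x_t\|_Q^2=r\,\E\|\hat x_{t-1}\|_Q^2+\|\bar z_{t-1}\|_R^2$. Therefore
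\begin{equation}\label{sum}
\E\|x_m\|_Q^2\ge\E\|\hat x_m\|_Q^2=\sum_{t=0}^{m-1}r^{m-1-t}\|\bar z_t\|_R^2 .
\end{equation}
Write $x_0=x'+x''$. By Lemma~\ref{inner}, $\|x'\|_R^2=(r-g^2)\|x'\|_Q^2\ge\omega\|x'\|_Q^2$, and likewise for $x''$. Thus
\begin{equation}\label{QR}
\sqrt\omega\,\|x_0\|_Q\le\|x'\|_R+\|x''\|_R .
\end{equation}

We must rule out cancellation between $x'$ and $x''$ in \eqref{sum}. Let $J$ be the set of odd integers in $[1/\omega,2/\omega)$, so that $|J|\ge1/(3\omega)$. For $t\in J$ we have $g^t\ge1-2\nu\ge3/4$ and $1-g^t\ge\eta\lambda tg^t\ge3\nu/4$. We also have $-1\le h^t\le1/4$, because either $h\le0$ and $t$ is odd, or $0<h^t\le e^{-\eta t/2}\le e^{-200}$. The identities
\begin{align*}
(1+h^t)\bar z_t-\bar z_{2t}&=(1-g^t)(g^t-h^t)\,x',\\
\bar z_{2t}-(1+g^t)\bar z_t&=(1-h^t)(g^t-h^t)\,x''
\end{align*}
now give $\frac38\nu(\|x'\|_R+\|x''\|_R)\le4\|\bar z_t\|_R+2\|\bar z_{2t}\|_R$. By \eqref{QR} and the Cauchy-Schwarz inequality,
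\[
\|\bar z_t\|_R^2+\|\bar z_{2t}\|_R^2\ge\tfrac9{1280}\nu^2\omega\|x_0\|_Q^2 .
\]
The indices $t$ and $2t$, for $t\in J$, are all distinct and at most $m/2-1$. Their weights in \eqref{sum} are at least $(1+\omega)^{m/2}\ge e^{\omega m/4}$. Summing over $J$ gives
\[
\E\|x_m\|_Q^2\ge\frac{\nu^2}{500}e^{\omega m/4}\|x_0\|_Q^2\qquad\text{for every }x_0 .
\]
We iterate this over the epochs, starting from a point with $Q\tw_0\ne0$.
\end{proof}

\subsection{The classification}
\begin{theorem}\label{main}
Let $\Phi$ be a rule with exponent $\theta$. There are constants $c,C>0$, depending only on $\Phi$ (and so on $d$), such that for all $n\ge2$ and $\kappa\ge16$,
\[
c\,(n+n^\theta\kappa)\le W^*(\Phi)\le C\,(n+n^\theta\kappa).
\]
Moreover, there is a single quadratic problem on which $W\ge c\,(n+(n/\ln\kappa)^\theta\kappa)$ for all $\eta$ and $m$.
\end{theorem}
\begin{proof}
For the upper bound take $m=n$ and $\eta=c_1n^{-\theta}$, with $c_1=c_1(\Phi)$ small. If $\theta=1/2$, then Theorem~\ref{up1} applies with $a$ the operator norm of $\Phi$. Otherwise $B_i=\Phi(\Delta_i)-\Delta_i$ has the form required in Theorem~\ref{up2}, and we may take $ab=0$ when $\theta=0$. In every case $1-\rho\ge q/6$, so $W\le12n/q=12(n+\kappa/\eta)$.

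For the lower bounds with $\theta=0$, use \eqref{inst} with $P=vv^T$ for any orthonormal $u,v$. Then \eqref{mean} still holds and gives $W\ge\max\{n,\kappa/8\}$. Now let $\theta>0$ and fix $(\eta,m)$. By \eqref{mean} we may assume $\eta<4$, and the term $n$ needs no further argument.

Suppose first that $\omega<8\eta\mu$, that is, $\eta^{p-1}<8/(c_0\kappa)$. On $\mathcal P_\mu$, \eqref{mean} gives $W\ge\kappa/(2\eta)\ge c_2\kappa^{1/(1-\theta)}$ with $c_2=c_2(\Phi)>0$. Together with $W\ge n$ this yields $W=W^\theta W^{1-\theta}\ge c_2^{1-\theta}n^\theta\kappa$, which proves both claims.

Suppose next that $\omega\ge8\eta\mu$. If $\omega m\le D$ for some $D$, then $\eta\le(D/(c_0m))^\theta$. Since $n+m\ge n^\theta m^{1-\theta}$, \eqref{mean} then gives
\begin{equation}\label{fin}
W\ge\tfrac12(c_0n/D)^\theta\kappa\qquad\text{on }\mathcal P_\mu .
\end{equation}
The value $\lambda=\omega/(8\eta)$ lies in $[\mu,1/16]$ and has $\nu=1/8$. If $\omega m>42$, Lemma~\ref{outer} gives $\rho>1$ on $\mathcal P_\lambda$. Otherwise \eqref{fin} holds with $D=42$. This proves the lower bound on $W^*$.

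The value $\lambda=\mu$ has $400/\kappa\le\nu\le1/8$. If $\omega m>8\ln\kappa$, Lemma~\ref{outer} gives $\rho>1$ on $\mathcal P_\mu$. Otherwise \eqref{fin} holds with $D=8\ln\kappa$. This proves the last claim for the problem $\mathcal P_\mu$.
\end{proof}

\begin{remark}
The exponents have a simple interpretation. When $\theta=1/2$, a displacement in a flat direction feeds noise directly into flat directions, and second moments grow at rate $\eta^2$ per step. When $\theta=1/3$, the noise must enter a steep direction, where it survives for about $1/\eta$ steps, and then return. The rate is $\eta^2\cdot\eta^{-1}\cdot\eta^2=\eta^3$. A one-sided rule lacks one of the two legs of this trip.
\end{remark}

\section{Comparison of SVRG-2, SVRG-2D and SVRG-2BB with SVRG}
Theorem~\ref{up1} with $m=n$ bounds the cost of all three methods on the class \eqref{prob} by $O(n+\sqrt n\,\kappa)$. Theorem~\ref{main} does not show that this is sharp for SVRG-2BB, whose rule changes between epochs, or for SVRG-2, which is exact on quadratics. Nor does it say whether the loss for SVRG-2D comes only from rare events. One construction settles these three points.

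Let $d=2$, $u=(1,-1)^T/\sqrt2$, $v=(1,1)^T/\sqrt2$ and $\tw_0=u+v$. For SVRG-2D and SVRG-2BB we use the ridge regression problem
\begin{equation}\label{ridge}
f_i(w)=\tfrac12\big(\tfrac12-\mu+\tfrac18\epsilon_i\big)(u^Tw)^2+\tfrac\mu2\|w\|^2,
\end{equation}
which is \eqref{inst} with $P=vv^T$ and $\lambda=\mu$. We start SVRG-2BB with $\tw_{-1}=2\tw_0$. For SVRG-2 we add to $f_i$ the convex term
\[
\tfrac1{16}\big(\tfrac54+\epsilon_i\big)\psi(v^Tw-1),\qquad\psi(z)=\mu^2\ln\cosh(z/\mu).
\]
Here $\psi'(0)=0$, $|\psi'|\le\mu$ and $0\le\psi''\le\psi''(0)=1$. Both problems satisfy \eqref{prob} with $L=1$, and $1\le\|\tw_0-w_*\|\le2$.

\begin{theorem}\label{three}
There is an absolute constant $c>0$ such that, on these problems, the following hold for all $\eta>0$ and $m\ge1$ whenever $K(n+m)\le c\,\kappa\sqrt{n/\ln\kappa}$.
\begin{itemize}
\item[(a)] Each of the three methods has $\E\|\tw_K-w_*\|^2>1/16$.
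\item[(b)] With probability at least $3/4$, SVRG-2D has $\|\tw_k-w_*\|\ge1/2$ for all $k\le K$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $n+m\ge\sqrt{nm}$, the hypothesis implies
\begin{equation}\label{Ksmall}
K\le c\,\kappa/\sqrt{m\ln\kappa}.
\end{equation}
Put $g=1-\eta\mu$, $\gamma_t=g+\eta\epsilon_{i_t}/16$ and $\xi_k=v^T\tw_k$. Define $T_0=0$ and $T_t=\gamma_tT_{t-1}+\eta$. If $\eta\le6$, then $\gamma_t>0$.

In the first epoch all three methods have $v^T(A_i-A)=\epsilon_iv^T/16$. Hence
\begin{equation}\label{scal}
v^T(w_t-w_0)=\gamma_t\,v^T(w_{t-1}-w_0)-\eta\mu(1+\vartheta_t),\qquad|\vartheta_t|\le5/32,
\end{equation}
where $\vartheta_t$ comes from $\psi'$ and vanishes for \eqref{ridge}.

(a) Suppose that $\E\|\tw_K-w_*\|^2\le1/16$. We have $u^Tw_*=0$, and unbiasedness gives $\E u^T\tw_K=(1-\eta/2)^{mK}$. So $\eta<4$ and $K\ge1$. Also $|v^T\nabla F(w)-\mu v^Tw|\le5\mu/64$ for all $w$. Hence $|v^Tw_*|\le5/64$, and the conditional mean of $\xi_K$ after $k$ epochs differs from $g^{m(K-k)}\xi_k$ by at most $5/64$. By Jensen's inequality,
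\[
g^{mK}(\E\xi_k^2)^{1/2}\le\tfrac14+\tfrac{10}{64}<\tfrac12\qquad(k=0,1).
\]
Put $X=\eta\mu mK$. The case $k=0$ gives $X\ge1/2$. For $k=1$ we use $g\ge e^{-2\eta\mu}$ and the inequality $1-\xi_1\ge\mu T_m/2$, which follows from \eqref{scal}. This gives $\mu(\E T_m^2)^{1/2}\le4e^{2X}$.

On the other hand, $T_m\ge\eta\gamma_2\cdots\gamma_m$. If $\eta\ge1024\mu$, then $\E\gamma_t^2=g^2+\eta^2/256\ge1+\eta^2/512$, and so $\mu(\E T_m^2)^{1/2}\ge4\mu^2e^{\eta^2m/2048}$. Thus
\[
\eta^2m/2048\le2X+2\ln\kappa\le6X\ln\kappa,
\]
which means $K\ge\eta\kappa/(12288\ln\kappa)$. This bound also holds if $\eta<1024\mu$, since $K\ge1$. The inequality $X\ge1/2$ says that $K\ge\kappa/(2\eta m)$. Multiplying the two bounds gives $K^2\ge\kappa^2/(24576\,m\ln\kappa)$, which contradicts \eqref{Ksmall} for small $c$.

(b) For SVRG-2D we have $A_i-A=\epsilon_iI/16$ in every epoch. The coordinate $\zeta_t=u^Tw_t$ obeys
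\[
\zeta_t=(1-\eta/2)\zeta_{t-1}-\eta\epsilon_{i_t}(\zeta_{t-1}-\zeta_0)/16 .
\]
If $\eta>6$ and $|\zeta_{t-1}|\ge|\zeta_0|$, then $|\zeta_t|\ge(11\eta/32-1)|\zeta_{t-1}|\ge|\zeta_{t-1}|$. So for $\eta>6$ the error never falls below $1$.

Let $\eta\le6$. By \eqref{scal} and linearity, $\xi_k=\prod_{j\le k}(1-\mu T^{(j)})$, where the $T^{(j)}$ are independent copies of $T_m\geq0$. We claim that, with an absolute constant $C$,
\begin{equation}\label{trunc}
\E\min\{\mu T_m,1\}\le\mu\min\{\eta m,\ C\eta^{-1}\ln\kappa\}\le\mu\sqrt{Cm\ln\kappa}.
\end{equation}
Write $T_m=\eta\sum_{j=0}^{m-1}\Gamma_j$, where $\Gamma_j$ is the product of the last $j$ factors $\gamma_t$. Since $\E\Gamma_j\le1$, the bound $\mu\eta m$ holds. The other bound is trivial if $\eta\le\mu$, so let $\eta>\mu$. The inequality $\sqrt{1+x}\le1+x/2-x^2/16$ for $|x|\le1/2$ gives $\E\sqrt{\gamma_t}\le1-\delta$ with $\delta=\eta^2/4096$. Splitting the sum at $j_0=\lceil\delta^{-1}\ln\kappa\rceil$, we get
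\[
\E\min\{\mu T_m,1\}\le\mu\eta j_0+\sqrt{\mu\eta}\sum_{j\ge j_0}(1-\delta)^j\le\mu\eta j_0+\frac{\mu\sqrt{\mu\eta}}\delta\le\frac{\mu\eta(\ln\kappa+2)}\delta .
\]
This proves \eqref{trunc}. For small $c$, \eqref{Ksmall} and Markov's inequality show that $\sum_{j\le K}\min\{\mu T^{(j)},1\}\le1/2$ with probability at least $3/4$. On that event $\xi_k\ge1/2$ for all $k\le K$.
\end{proof}

For $\kappa=n$, the three methods thus need $\Omega(n^{3/2}/\sqrt{\ln n})$ gradient evaluations to reach mean-square error $1/16$ on these problems. The SVRG method of \cite{JZ} reaches it with $O(n\ln n)$.

\section{Conclusion}
We have determined the worst-case mean-square cost on quadratics of every fixed unbiased Hessian rule in the framework of \cite{TY}. It is of order $n+\kappa$, $n+n^{1/3}\kappa$ or $n+n^{1/2}\kappa$, according to the algebraic form of the rule. Symmetry and positivity are natural requirements for a preconditioner. For a control variate, either one forces a polynomial loss unless the rule is a multiple of the exact Hessian.

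These are worst-case results for constant step sizes, and they are compatible with the gains observed in \cite{GLB,TY}. We have not optimized the dependence on $d$ in Theorem~\ref{up2}. Apart from Theorem~\ref{three}(b), the lower bounds concern mean squares and make no claim about typical runs. The low-rank approximations of \cite{GLB}, whose coefficients depend on the averaged Hessian, are not fixed rules and remain to be classified.

\end{document}
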